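# SHARP LIMIT NEIGHBORHOODS OF APPROXIMATE AND INCREMENTAL SUBGRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For coercive convex problems and nonsummable stepsizes, Kiwiel showed that approximate and incremental subgradient iterates asymptotically stay within distance $\rho+\sigma$ of the optimal set. Here $\sigma$ is the asymptotic steplength, and $\rho$ is the radius of the $\delta$-optimal set for the asymptotic accuracy $\delta$. Under the same assumptions, we show that they asymptotically stay within $e^{-t}\rho+\sigma$ of the $t\delta$-optimal set for every $t\ge0$. Examples prove that $e^{-t}$ is the best factor that does not depend on the dimension. We then take an arbitrary finite coercive convex function on $\mathbb R^n$ and consider all possible cluster points of the unconstrained $\epsilon$-subgradient method with vanishing stepsizes. As the scales of the variables separate, this set tends to an explicit limit, on which the largest objective error is exactly $n\epsilon$. A planar example shows that without such separation the error can exceed $n\epsilon$.

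**Key words.** nondifferentiable optimization, subgradient optimization, approximate subgradients, limit sets, lower bounds

**AMS subject classifications.** 65K05, 90C25

## 1. Introduction.

Consider the problem

$$f_*:=\min\{f(x):x\in S\},\tag{1.1}$$

where $S\subset\mathbb R^n$ is nonempty, closed, and convex, and $f$ is a closed proper convex function that is finite on $S$. Let $f_S$ equal $f$ on $S$ and $\infty$ elsewhere. *We assume throughout that $f_S$ is coercive.* Denote the optimal set by $S_*$, and for $\alpha\ge0$ let

$$S_\alpha:=\{x:f_S(x)\le f_*+\alpha\},\qquad \rho_\alpha:=\max\{d_{S_*}(x):x\in S_\alpha\}.$$

With stepsizes $\nu_k>0$ and tolerances $\epsilon_k\ge0$, the approximate subgradient method reads

$$x^{k+1}:=P_S(x^k-\nu_kg^k),\qquad g^k\in\partial_{\epsilon_k}f_S(x^k),\qquad x^1\in S.\tag{1.2}$$

Put $\delta_k:=\epsilon_k+\frac12\nu_k|g^k|^2$, and suppose that

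$$\sum_k\nu_k=\infty,\qquad \delta:=\limsup_k\delta_k<\infty,\qquad \sigma:=\limsup_k|x^{k+1}-x^k|<\infty.\tag{1.3}$$

Kiwiel [Kiw04, Thm. 4.1] proved that the weighted averages of the iterates approach $S_\delta$, whereas the iterates themselves satisfy

$$\liminf_k f(x^k)\le f_*+\delta,\qquad \limsup_k d_{S_*}(x^k)\le\rho_\delta+\sigma.\tag{1.4}$$

He obtained the same conclusions for the incremental method. If $S_\delta$ is long and thin, the neighborhood in (1.4) is much larger than $S_\delta$. We ask how far it can be reduced, and give two exact answers.

The first concerns the class of all problems. We show that (1.3) implies

$$\limsup_k d_{S_{t\delta}}(x^k)\le e^{-t}\rho_\delta+\sigma\qquad\text{for all }t\ge0.\tag{1.5}$$

The case $t=0$ is (1.4). For $0<t<n$, we construct a linear program in $\mathbb R^n$ on which no factor below $(1-t/n)^n$ can replace $e^{-t}$. Hence $e^{-t}$ is the best dimension-free factor for each $t$. It remains so for unconstrained problems with exact subgradients and constant stepsizes.

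The second concerns individual problems. Let $f$ be finite and $S=\mathbb R^n$, and let the method use $\epsilon_k\equiv\epsilon>0$, vanishing stepsizes, and bounded subgradients. Let $\phi_j$ be the function obtained by minimizing $f$ over its last $n-j$ variables. We prove that, as the scales of successive variables separate, the set of all possible cluster points tends to

$$Q_\epsilon:=\{x:\phi_j(x)-\phi_{j-1}(x)\le\epsilon,\ j=1,\dots,n\}.\tag{1.6}$$

Thus, for *every* such $f$, the error $\epsilon$ can be incurred once for each variable. Moreover, every point with $f(x)<f_*+n\epsilon$ is a possible cluster point after some linear change of variables.

Earlier results on persistent errors include bounds on the lower limit of $f(x^k)$ [NeB01, NeB10] and neighborhood results for errors that are bounded in norm [SoZ98, BLMP24]. For constant stepsizes and weak sharp minima, [DTB26] gives an unimprovable radius around $S_*$. Closest to our work are the last-iterate estimates for exact subgradients bounded by $L$ and a constant stepsize $\nu$. Following [ShZ13, HLPR19], Zamani and Glineur [ZaG25] found the exact dimension-free error after $k$ steps. It grows like $\frac14\nu L^2\ln k$, and so gives no information about cluster points. Beretta et al. [BCCP26] proved the asymptotic bound $(n+\frac12)\nu L^2$ and constructed instances with error $(n-2)\nu L^2/8$ at a prescribed late iteration. In contrast, (1.5) involves neither $k$, $n$, nor a Lipschitz constant, and (1.6) applies to each function separately.

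Section 2 develops tools for constructing runs with prescribed cluster points. Section 3 proves (1.5), and section 4 shows that it is sharp. Individual problems are studied in section 5.

We write $d_C$ and $P_C$ for the distance to and the projection on a set $C$, $f_S^*$ for the conjugate of $f_S$, and $\mathbf e_j$ for the $j$th coordinate vector.

## 2. Technical preliminaries.

By [Kiw04, (3.6)], the iteration (1.2) satisfies

$$|x^{k+1}-y|^2-|x^k-y|^2\le-2\nu_k\,[\,f(x^k)-f(y)-\delta_k\,]\qquad\forall y\in S.\tag{2.1}$$

The outer iterates of the incremental method [Kiw04, (1.4)] also satisfy (2.1); see [Kiw04, (9.2)–(9.4)]. There $\delta_k:=\epsilon_k+\frac12\nu_k\bar C_k^2$, where $\epsilon_k$ and $\bar C_k$ are the sums of the tolerances and of the subgradient bounds of the components. In both cases (1.3) implies (1.4) [Kiw04, Thm. 4.1 and Cor. 9.2].

DEFINITION 2.1. *For $\epsilon>0$, an $\epsilon$-run is a sequence generated by* (1.2) *with $\epsilon_k\equiv\epsilon$, $\sup_k|g^k|<\infty$, and*

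$$\nu_k\to0,\qquad \sum_k\nu_k=\infty.\tag{2.2}$$

*The limit set $\Omega_\epsilon$ consists of all cluster points of all $\epsilon$-runs.*

An $\epsilon$-run has $\delta=\epsilon$ and $\sigma=0$. As in (1.2), the choice of $g^k$ may depend on $k$ as well as on $x^k$.

For the rest of this section, fix $\epsilon>0$ and $x_*\in S_*$, and assume that $f$ is Lipschitz on bounded subsets of $S$. For $x\in S$, define the *linearization error*

$$E(x,g):=f(x)+f_S^*(g)-\langle g,x\rangle.$$

Then $g\in\partial_\epsilon f_S(x)$ iff $E(x,g)\le\epsilon$. The function $E$ is convex in each argument, and $E(x,0)=f(x)-f_*$. By coercivity, $D:=\operatorname{int}\operatorname{dom}f_S^*$ contains $0$ [Roc70, Cor. 14.2.2]. Further, $E$ is continuous on $S\times D$, and convexity gives

$$E(x,g)<\epsilon\quad\Longrightarrow\quad \theta g\in D\ \text{ and }\ E(x,\theta g)<\epsilon\quad\text{for all $\theta<1$ close to }1.\tag{2.3}$$

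For $y,z\in S$, we say that $y\rightsquigarrow z$ is a *move with constant $c>0$* if

$$E(y,g)<\epsilon\quad\text{and}\quad E(z,g)<\epsilon\qquad\text{for }g:=c(y-z).$$

Such a vector $g$ is an $\epsilon$-subgradient on the whole segment $[y,z]$. By (2.3), we may choose $c$ so that $g\in D$. The move then persists, with the same constant, under small perturbations of $y$ and $z$ in $S$. Also,

$$\max\{f(y),f(z)\}<f_*+\epsilon\quad\Longrightarrow\quad y\rightsquigarrow z\ \text{ with every small enough }c.\tag{2.4}$$

Let $R_\epsilon$ be the set of endpoints of finite chains of moves that start at $x_*$. It is open relative to $S$, and it contains every $x\in S$ with $f(x)<f_*+\epsilon$.

LEMMA 2.2. *We have $R_\epsilon\subset\Omega_\epsilon$. More precisely, the following hold for each $p\in R_\epsilon$.*

(i) *For every stepsize sequence satisfying* (2.2), *some $\epsilon$-run starting at $x_*$ has $p$ as a cluster point.*

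(ii) *There is $C<\infty$ such that, for every small enough $\nu>0$, some periodic sequence in $S$ with*

$$x^1=x_*,\qquad x^{k+1}=x^k-\nu g^k,\qquad g^k\in\partial_\epsilon f_S(x^k),\qquad |g^k|\le C$$

*comes within distance $C\nu$ of $p$.*

*Proof.* We may assume $p\ne x_*$. We first find a chain from $p$ back to $x_*$. Let $L$ be a Lipschitz constant of $f$ on $\{f_S\le f(p)\}$, and pick $T>0$ with $L^2T<4\epsilon$. For $y$ in this set, let $z$ minimize $f_S+|\cdot-y|^2/(2T)$. Then $f(z)\le f(y)$, and $g:=(y-z)/T$ satisfies

$$E(z,g)=0,\qquad E(y,g)=f(y)-f(z)-|y-z|^2/T\le L^2T/4<\epsilon.$$

Thus proximal steps are moves. The objective values of the proximal point iteration tend to $f_*$ [Gül91], so finitely many such steps and (2.4) lead from $p$ to $x_*$.

Consequently, there is a closed chain $x_*=y^0\rightsquigarrow\dots\rightsquigarrow y^N=x_*$ through $p$, with constants $c_1,\dots,c_N$. Pick $0<r<|p-x_*|/2$ such that $y\rightsquigarrow y^i$ with constant $c_i$ whenever $y\in S$ and $|y-y^{i-1}|\le r$. Let

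$$C:=\max_ic_i\,(|y^{i-1}-y^i|+r),\qquad \bar\nu_k:=\sup_{l\ge k}\nu_l.$$

Remain at $x_*$, using $g^k=0$, until $C\bar\nu_k\le r$. Now suppose $y:=x^k$ is within $r$ of $y^{i-1}$. Use the fixed vector $c_i(y-y^i)$ until the iterate is within $C\bar\nu_k\le r$ of $y^i$. Each step has length at most $C\bar\nu_k$, so the iterates remain on $[y,y^i]$, where this vector is an $\epsilon$-subgradient. The stage is finite because $\sum_k\nu_k=\infty$.

(i) Traverse the closed chain indefinitely in this way. Each round takes at least one step, and $\bar\nu_k\to0$.

(ii) With $\nu_k\equiv\nu$, one round ends at a point $y$ with $|y-x_*|\le C\nu$. For small $\nu$ we have $f(y)<f_*+\epsilon$. By (2.4), for a large integer $M$ we may return exactly to $x_*$ by $M$ steps with the vector $(y-x_*)/(M\nu)$. ∎

LEMMA 2.3. *Let $x:[0,\bar\theta]\to S$ be a $C^1$ curve with $x(0)\in R_\epsilon$. Suppose that for each $\theta\in(0,\bar\theta]$ there is $c>0$ with $E(x(\theta),-cx'(\theta))<\epsilon$. Then $x(\bar\theta)\in R_\epsilon$.*

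*Proof.* By openness, $x(\theta_0)\in R_\epsilon$ for some small $\theta_0>0$. Fix $\theta\in[\theta_0,\bar\theta]$. By (2.3) we may assume $-cx'(\theta)\in D$. As $\theta',\theta''\to\theta$ with $\theta'<\theta''$, the quotient $(x(\theta')-x(\theta''))/(\theta''-\theta')$ tends to $-x'(\theta)$. Hence $x(\theta')\rightsquigarrow x(\theta'')$ for all such pairs near $\theta$. By compactness, every fine enough partition of $[\theta_0,\bar\theta]$ yields a chain of moves. ∎

## 3. Convergence to a smaller neighborhood.

The estimate (1.5) follows from the invariance of a single convex set.

LEMMA 3.1. *For any $\delta>0$ and $\sigma\ge0$, the set*

$$V:=\{x\in S:\ d_{S_{t\delta}}(x)\le e^{-t}\rho_\delta+\sigma\ \ \forall t\ge0\}$$

*contains $S_\delta$. Further, let $x\in V$ and $x^+\in S$ satisfy $|x^+-x|\le\sigma$ and*

$$|x^+-y|\le|x-y|\qquad\text{for all $y\in S$ with }f(y)\le f(x)-\delta.\tag{3.1}$$

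*Then $x^+\in V$.*

*Proof.* First, let $x\in S_\delta$ and $y:=P_{S_*}x$. For $t\in[0,1]$ we have $y+t(x-y)\in S_{t\delta}$. Hence

$$d_{S_{t\delta}}(x)\le\max\{1-t,0\}\rho_\delta\le e^{-t}\rho_\delta\qquad\forall t\ge0.$$

Thus $V$ contains $x$ and all points of $S$ within $\sigma$ of $x$.

Next, let $x\in V$ have $f(x)=f_*+(1+s)\delta$ with $s>0$. If $t\le s$, then (3.1) gives $d_{S_{t\delta}}(x^+)\le d_{S_{t\delta}}(x)$. If $t\ge s+1$, then $x\in S_{t\delta}$, so $d_{S_{t\delta}}(x^+)\le\sigma$.

In the remaining case, $t=s+u$ with $0<u<1$. Put $y:=P_{S_{s\delta}}x$ and $z:=(1-u)y+ux$. Then $z\in S_{t\delta}$ by convexity, and (3.1) yields

$$\begin{aligned}|x^+-z|^2&=(1-u)|x^+-y|^2+u|x^+-x|^2-u(1-u)|x-y|^2\\&\le(1-u)^2|x-y|^2+u\sigma^2.\end{aligned}$$

Since $x\in V$ and $1-u\le e^{-u}$, we have $(1-u)|x-y|\le e^{-t}\rho_\delta+(1-u)\sigma$. Using $(1-u)^2+u\le1$, we get $|x^+-z|\le e^{-t}\rho_\delta+\sigma$. ∎

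THEOREM 3.2. *Under* (1.3), *both the approximate and the incremental subgradient method satisfy* (1.5).

*Proof.* For $\delta=0$ this is (1.4), so let $\delta>0$. Fix $\delta'>\delta$ and $\sigma'>\sigma$. By (1.3) and (1.4), there is $k_0$ with $x^{k_0}\in S_{\delta'}$ such that $\delta_k\le\delta'$ and $|x^{k+1}-x^k|\le\sigma'$ for all $k\ge k_0$. By (2.1), Lemma 3.1 with $\delta'$ and $\sigma'$ applies to each subsequent step. Therefore

$$d_{S_{t\delta}}(x^k)\le e^{-t\delta/\delta'}\rho_{\delta'}+\sigma'\qquad\forall k\ge k_0.$$

If $x\in S_{\delta'}$ and $y:=P_{S_*}x$, then $y+(\delta/\delta')(x-y)$ lies in $S_\delta$ and also projects to $y$. Hence $\rho_{\delta'}\le(\delta'/\delta)\rho_\delta$. Let $\delta'\downarrow\delta$ and $\sigma'\downarrow\sigma$. ∎

COROLLARY 3.3. *Suppose in addition that $f$ is $L$-Lipschitz on $S$, $\delta>0$, and $\kappa\ge\max\{1,L\rho_\delta/\delta\}$. Then*

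$$\limsup_kf(x^k)\le f_*+(1+\ln\kappa)\delta+L\sigma.\tag{3.2}$$

*Proof.* Use $f(x^k)\le f_*+t\delta+Ld_{S_{t\delta}}(x^k)$ with $t=\ln\kappa$. ∎

*Remark* 3.4.

(i) The neighborhood in (1.4) gives (3.2) only with $\kappa$ in place of $1+\ln\kappa$.

(ii) Comparison points that are repeatedly averaged with the iterates are the main device of [ZaG25], where the weights depend on the iteration number. The point $z$ above is related, but its weight is determined by objective levels.

(iii) The coefficient of $\sigma$ in (1.5) cannot be reduced. Let $f(x)=M|x|$ on $\mathbb R$ for a positive integer $M$. Go from $0$ to $1$ with $g=-1$ and $\nu=1$, return by $M$ steps with $g=M$ and $\nu=M^{-2}$, and repeat. Then $\delta=\frac12$ and $\sigma=1$. As $M\to\infty$, we have $\rho_\delta\to0$ and $d_{S_{t\delta}}(1)\to1$.

## 4. Sharpness of the exponential factor.

### 4.1. Linear programs on cones.

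Let $a\in\mathbb R^n$ have positive coordinates, with $a_1=1$. Define

$$a^j:=(a_1,\dots,a_j,0,\dots,0),\qquad L_j:=|a^j|,\qquad q_j:=L_j/L_{j+1},\qquad H:=1+\sum_{j=1}^{n-1}(1-q_j).$$

Consider problem (1.1) with

$$f(x):=\langle a,x\rangle,\qquad S:=\operatorname{cone}\{a^1,\dots,a^n\}\subset\mathbb R^n_+.\tag{4.1}$$

The points $b^j:=a^j/L_j^2$ satisfy $f(b^j)=1$ and $|b^j|\le|b^1|=1$. Since $S_\alpha=\alpha\operatorname{conv}\{0,b^1,\dots,b^n\}$, we have

$$f_*=0,\qquad S_*=\{0\},\qquad \rho_\alpha=\alpha,\qquad f(x)\ge|x|\ \text{ on }S.$$

LEMMA 4.2. *There is $p\in S$ with $f(p)=H$ such that $\lambda p\in R_\epsilon$ whenever $0<\lambda<\epsilon$.*

*Proof.* Let

$$z^1:=0,\qquad z^{j+1}:=z^j+(1-q_j)b^j,\qquad p^j:=z^j+b^j,\qquad p:=p^n.$$

Then $f(p)=H$, and $\lambda p^1\in R_\epsilon$ because $f(\lambda p^1)=\lambda$. Assume that $\lambda p^j\in R_\epsilon$ for some $j<n$.

Put $u^j:=a^j/L_j$. Define $\theta_j\in(0,\pi/2)$ by $\cos\theta_j=q_j$, so that $\sin\theta_j=a_{j+1}/L_{j+1}$ and $u^{j+1}=\cos\theta_j\,u^j+\sin\theta_j\,\mathbf e_{j+1}$. The circular arc

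$$x(\theta):=z^{j+1}+\frac{\cos\theta\,u^j+\sin\theta\,\mathbf e_{j+1}}{L_{j+1}},\qquad 0\le\theta\le\theta_j,$$

joins $p^j$ to $p^{j+1}$. It lies in $S$, because the numerator is a nonnegative combination of $u^j$ and $u^{j+1}$. For $\theta>0$, let

$$g(\theta):=-\frac{L_jL_{j+1}}{\sin\theta}\,x'(\theta)=a^j-L_j\cot\theta\,\mathbf e_{j+1}.$$

Since $g(\theta)\le a$ componentwise and $S\subset\mathbb R^n_+$, we have $f_S^*(g(\theta))=0$. The first $j$ coordinates of $a-g(\theta)$ vanish, and so do the coordinates of $x(\theta)$ beyond $j+1$. Therefore

$$E(\lambda x(\theta),g(\theta))=\lambda\,(a_{j+1}+L_j\cot\theta)\frac{\sin\theta}{L_{j+1}}=\lambda\cos(\theta_j-\theta)<\epsilon.$$

Lemma 2.3 gives $\lambda p^{j+1}\in R_\epsilon$. ∎

THEOREM 4.3. *Let $\epsilon>0$ and $\eta>0$, and fix any stepsizes satisfying* (2.2).

(i) *For $0<t<n$, some problem* (4.1), *depending only on $t$ and $n$, has an $\epsilon$-run with these stepsizes such that*

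$$\limsup_kd_{S_{t\epsilon}}(x^k)\ge\left[(1-t/n)^n-\eta\right]\rho_\epsilon.$$

(ii) *For $\kappa>1$ and $n\ge2$, some problem* (4.1) *with $|a|\rho_\epsilon/\epsilon=\kappa$ has an $\epsilon$-run with these stepsizes such that*

$$\limsup_kf(x^k)\ge f_*+\left[1+(n-1)\left(1-\kappa^{-1/(n-1)}\right)-\eta\right]\epsilon.$$

*Hence neither $e^{-t}$ in* (1.5), *for any $t>0$, nor $1+\ln\kappa$ in* (3.2), *for any $\kappa>1$, can be replaced by a smaller number independent of $n$.*

*Proof.* For $q\in(0,1)$, take $a_{j+1}:=q^{-j}(1-q^2)^{1/2}$. Then $L_j=q^{1-j}$, $q_j=q$, and $H=1+(n-1)(1-q)$. By Lemmas 4.2 and 2.2(i), $\lambda p$ is a cluster point of some $\epsilon$-run whenever $0<\lambda<\epsilon$. Moreover,

$$f(\lambda p)=\lambda H,\qquad d_{S_{t\epsilon}}(\lambda p)\ge(\lambda H-t\epsilon)/L_n.$$

For (i), choose $q:=1-t/n$, which gives $H-t=q$ and $(H-t)/L_n=q^n$. For (ii), choose $q:=\kappa^{-1/(n-1)}$. In both cases take $\lambda$ close to $\epsilon$. The last assertion follows as $n\to\infty$. ∎

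*Example* 4.4. Let $f(x)=x_1+\dots+x_n$ and $S=\mathbb R^n_+$. Here $\rho_\epsilon=\epsilon$ and $L=\sqrt n$. The proof of Lemma 4.2 applies unchanged, with $q_j=(j/(j+1))^{1/2}$. We have $1-q_j\ge-\ln q_j-\frac12\ln^2q_j$ and $\ln^2(1+1/j)\le1/(j(j+1))$. Summing and using Corollary 3.3, we get

$$\tfrac78+\tfrac12\ln n\ \le\ \sup_{\Omega_\epsilon}f/\epsilon\ \le\ 1+\tfrac12\ln n.$$

So this elementary problem attains (3.2) to within $\epsilon/8$ in every dimension.

### 4.2. Exact subgradients and constant stepsizes.

Oracle errors can be simulated by exact steps around a small simplex. The use of one coordinate per iteration is familiar from last-iterate lower bounds such as [HLPR19].

THEOREM 4.5. *Let $t>0$, $0\le\beta<e^{-t}$, and $M\ge0$. In some dimension there is an unconstrained problem with a Lipschitz coercive convex objective for which* (1.2), *with $\epsilon_k\equiv0$ and a constant stepsize, generates a periodic sequence satisfying*

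$$\limsup_kd_{S_{t\delta}}(x^k)>\beta\rho_\delta+M\sigma.$$

*Proof.* Take the problem of Theorem 4.3(i) with $\epsilon=1$. Choose $n$ and $\lambda<1$ so that $(\lambda H-t)/L_n>\beta$.

We first remove the constraint. Let $G$ consist of $a$ and the finitely many vectors $c(y-z)$ of a chain of moves from $0$ to $\lambda p$. Since $f_S$ is positively homogeneous and $G\subset\operatorname{dom}f_S^*$, each $g\in G$ satisfies $\langle g,\cdot\rangle\le f_S$ and $f_S^*(g)=0$. Hence

$$\hat f(x):=\max\Big\{|x|,\ \max_{g\in G}\langle g,x\rangle\Big\}$$

agrees with $f$ on $S$, and $\hat f^*$ vanishes on $G$. Thus the same chain consists of moves for the unconstrained minimization of $\hat f$.

For small $\nu$, Lemma 2.2(ii) gives a sequence of some period $N\ge2$ with $x^{k+1}=x^k-\nu g^k$, $g^k\in\partial_1\hat f(x^k)$, and $|g^k|\le C$. It comes within $C\nu$ of $\lambda p$, and $C$ is independent of $\nu$. In $\mathbb R^N$, with indices taken modulo $N$, put

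$$v^k:=\sqrt\nu\,\mathbf e_k,\qquad h^k:=(v^k-v^{k+1})/\nu.$$

Then $\langle h^k,v^k\rangle=1$, $\langle h^k,v^l\rangle\le0$ for $l\ne k$, and $|h^k|^2=2/\nu$. On $\mathbb R^n\times\mathbb R^N$, define

$$\ell_k(x,v):=\hat f(x^k)+\langle g^k,x-x^k\rangle+\langle h^k,v\rangle-1,$$

$$F(x,v):=\max\Big\{\hat f(x),\ |(x,v)|-\sqrt\nu,\ \max_{1\le k\le N}\ell_k(x,v)\Big\}.$$

Since $g^k\in\partial_1\hat f(x^k)$, we have $\ell_k(x,v)\le\hat f(x)+\langle h^k,v\rangle$. It follows that

$$\min F=F(0,0)=0,\qquad F(x^k,v^k)=\hat f(x^k)=\ell_k(x^k,v^k).$$

So $(g^k,h^k)\in\partial F(x^k,v^k)$, and $(x^k,v^k)$ is an exact subgradient sequence for $F$ with stepsize $\nu$. For this sequence and this objective,

$$1\le\delta\le1+\tfrac12C^2\nu,\qquad \sigma^2\le C^2\nu^2+2\nu,\qquad \rho_\delta\le\delta+\sqrt\nu.$$

Finally, $F(x,v)\ge\langle a,x\rangle$. Hence some point of the orbit is at distance at least $(\lambda H-t\delta)/L_n-C\nu$ from $\{F\le t\delta\}$. For small $\nu$, this exceeds $\beta\rho_\delta+M\sigma$. ∎

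*Remark* 4.6. Adding zero summands turns these examples into examples for the incremental method with any number of components.

## 5. Limit sets of individual problems.

### 5.1. A bound independent of the scaling.

We need a compact set that contains $\Omega_\epsilon$ for every choice of inner product. The following auxiliary result adapts the last-visit and obtuse-angle argument of [BCCP26, sect. 4] to approximate subgradients.

PROPOSITION 5.1. *If $f$ is continuous on $S$, then $\Omega_\epsilon\subset S_{(2n-1)\epsilon}$.*

*Proof.* Assume $f_*=0$, fix $\eta>0$, and put $\epsilon':=\epsilon+2\eta$. An $\epsilon$-run is bounded by (1.4). After discarding initial terms, we may assume that $f(x^1)\le\epsilon'$, and that $\nu_k|g^k|^2\le\eta$ and $f(x^{k+1})\le f(x^k)+\eta$ for all $k$. Suppose there is a first index $K$ with $f(x^K)>(2n-1)\epsilon'+\eta$, and put $p:=x^K$.

Pick $y^0\in S_*$. For $1\le j<n$, let $y^j$ be the successor of the last iterate before $x^K$ whose value is at most $2j\epsilon'$. Then $f(y^j)\le2j\epsilon'+\eta$, and all iterates from $y^j$ to $p$ have values above $2j\epsilon'$.

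For $0\le i<j<n$, the midpoint $z$ of $y^i$ and $y^j$ satisfies $f(z)\le2j\epsilon'-\epsilon-\eta$. So (2.1) gives $|p-z|\le|y^j-z|$, which means that $\langle y^i-p,y^j-p\rangle\le0$.

Next, $y^n:=x^{K-1}$ has $f(y^n)>(2n-1)\epsilon'$. For $i<n$, apply (2.1) with $k=K-1$ and $y=y^i$. Since $|y^n-p|\le\nu_k|g^k|$, we get

$$\langle y^n-p,y^i-p\rangle\le-\nu_k\left[f(y^n)-f(y^i)-\epsilon-\nu_k|g^k|^2\right]\le0.$$

Each $y^j$ has a smaller value than $p$, so $p\notin\operatorname{conv}\{y^0,\dots,y^n\}$. Thus the $n+1$ vectors $y^j-p$ lie in an open halfspace through the origin and have pairwise nonpositive inner products. Such vectors are linearly independent (see, e.g., [BCCP26, Lem. 6]), which is impossible. Hence $K$ does not exist. Let $\eta\downarrow0$. ∎

### 5.2. Variables with separated scales.

In this subsection, $n\ge2$, $S=\mathbb R^n$, and $f$ is any finite coercive convex function. For $j=0,\dots,n$, let

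$$\phi_j(x):=\min\{f(y):y_i=x_i\text{ for }i\le j\}.$$

These functions are finite and convex, with $\phi_0=f_*$ and $\phi_n=f$. The set $Q_\epsilon$ of (1.6) is a closed subset of $S_{n\epsilon}$. By coercivity, we can choose $x_1,\dots,x_n$ in turn so that all inequalities of (1.6) become equalities. Hence $\max_{Q_\epsilon}f=f_*+n\epsilon$.

For $W=\operatorname{diag}(w_1,\dots,w_n)$ with $w_i>0$, the method (1.2) in the inner product $\langle x,Wy\rangle$ is

$$x_i^{k+1}=x_i^k-\nu_kg_i^k/w_i,\qquad g^k\in\partial_\epsilon f(x^k).\tag{5.1}$$

Equivalently, it is the ordinary method in the variables $\sqrt{w_i}\,x_i$. Denote its limit set by $\Omega_\epsilon^W$. Its moves are defined by the vectors $g=cW(y-z)$, and they generate a set $R_\epsilon^W\subset\Omega_\epsilon^W$. The separation of scales is measured by

$$\tau:=\max_{j<n}w_{j+1}/w_j.$$

Below, norms and distances refer to the original inner product.

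THEOREM 5.2. *For every finite coercive convex $f$ and every $\epsilon>0$, the following hold.*

(i) *If $p$ satisfies all inequalities of* (1.6) *strictly, then $p\in R_\epsilon^W$ whenever $\tau$ is small enough.*

(ii) *For each $\eta>0$, we have $\Omega_\epsilon^W\subset Q_{\epsilon+4\eta}$ whenever $\tau$ is small enough.*

(iii) *As $\tau\to0$, the Hausdorff distance between $\Omega_\epsilon^W$ and $Q_\epsilon$ tends to zero, and $\sup_{\Omega_\epsilon^W}f\to f_*+n\epsilon$.*

*Proof.* (i) We use one move per variable. Let $y^j$ attain the minimum defining $\phi_j(p)$, so that $y^0\in S_*$ and $y^n=p$. Fix $j\ge1$. By optimality, there is $s\in\partial f(y^{j-1})$ with $s_i=0$ for $i\ge j$. Since $y^{j-1}$ and $y^j$ share their first $j-1$ coordinates,

$$E(y^{j-1},s)=0,\qquad E(y^j,s)=\phi_j(p)-\phi_{j-1}(p)<\epsilon.$$

By (2.3), we may choose $\theta<1$ close to $1$, and then $c_j>0$ small, so that

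$$h^j:=\theta s+c_j(y_j^{j-1}-y_j^j)\mathbf e_j$$

lies in $D$ and satisfies $E(y^{j-1},h^j)<\epsilon$ and $E(y^j,h^j)<\epsilon$. None of these choices depends on $W$. Now define

$$d_i^j:=\begin{cases}w_jh_i^j/(c_jw_i),&i<j,\\ y_i^{j-1}-y_i^j,&i\ge j,\end{cases}\qquad \tilde y^n:=p,\qquad \tilde y^{j-1}:=\tilde y^j+d^j.$$

As $\tau\to0$, we have $d^j\to y^{j-1}-y^j$, and therefore

$$\tilde y^j\to y^j,\qquad (c_j/w_j)\,W(\tilde y^{j-1}-\tilde y^j)\to h^j.$$

By continuity of $E$, for small $\tau$ each $\tilde y^{j-1}\rightsquigarrow\tilde y^j$ is a move, and $f(\tilde y^0)<f_*+\epsilon$. Thus $p\in R_\epsilon^W$.

(ii) Let $X$ be a compact coordinate box containing $S_{2n\epsilon}$, and let $\Delta$ be its diameter. Let $L>0$ be a common Lipschitz constant of the functions $\phi_j$ on $X$ that also bounds all $\epsilon$-subgradients of $f$ on $X$. Put $T:=\Delta^2/\eta$, and suppose that

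$$\tau\le1,\qquad 4TL^2\tau\le\eta,\qquad L\Delta\sqrt\tau\le\eta.\tag{5.2}$$

Fix $j$ and an $\epsilon$-run of (5.1). Rescaling $W$ and the stepsizes together, we may assume $w_j=1$. Write $x=(u,s,v)$, where $s=x_j$, and where $u$ and $v$ collect the earlier and the later coordinates. The weights of $u$ are at least $1/\tau$, and those of $v$ are at most $\tau$.

For large $K$, choose $k_0<K$ with $T\le\sum_{k=k_0}^{K-1}\nu_k\le2T$. Then $k_0\to\infty$ as $K\to\infty$. By Proposition 5.1 and (2.2), we may assume for all $k\ge k_0$ that

$$x^k\in S_{2n\epsilon},\qquad \nu_kL^2\le\min\{2\eta w_n,\epsilon\}.$$

By (5.1), $|u^k-u^K|\le2TL\tau$ for $k_0\le k\le K$.

Let $y=(u^K,\bar s,\bar v)$ minimize $f(u^K,\cdot,\cdot)$; note that $y\in X$. Since $\phi_j$ does not depend on $v$, we may define

$$\psi(s):=\phi_j(u^K,s)-f(y).$$

This function is convex and nonnegative, with $\psi(\bar s)=0$ and $\psi(s^K)=\phi_j(x^K)-\phi_{j-1}(x^K)$. The quantity $A_k:=\sum_{i\ge j}w_i(x_i^k-y_i)^2$ satisfies

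$$A_k\le\Delta^2,\qquad |s^k-\bar s|^2\le A_k\le|s^k-\bar s|^2+\tau\Delta^2.\tag{5.3}$$

Apply the $\epsilon$-subgradient inequality at $x^k$ to the point $(u^k,\bar s,\bar v)$. For $k_0\le k<K$, this gives

$$\begin{aligned}A_{k+1}-A_k&\le-2\nu_k\left[f(x^k)-f(u^k,\bar s,\bar v)-\epsilon\right]+\nu_k^2L^2/w_n\\&\le-2\nu_k\left[\psi(s^k)-\epsilon-2\eta\right].\end{aligned}\tag{5.4}$$

The second step uses $f(x^k)\ge\phi_j(u^k,s^k)$ and $2L|u^k-u^K|\le\eta$.

If $\psi(s^k)>\epsilon+3\eta$ for all these $k$, then (5.4) gives $A_K\le\Delta^2-2\eta T<0$, which is impossible. So there is a last $l\in[k_0,K]$ with $\psi(s^l)\le\epsilon+3\eta$.

Suppose $l<K$. For $l<k\le K$ we have $|s^k-\bar s|>\epsilon/L$, whereas each step changes $s$ by at most $\nu_kL\le\epsilon/L$. Hence $s^{l+1},\dots,s^K$ lie on one side of $\bar s$. By (5.4), $A_K\le A_{l+1}$, so (5.3) yields

$$|s^K-\bar s|\le|s^{l+1}-\bar s|+\Delta\sqrt\tau.$$

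On each side of $\bar s$, the function $\psi$ is nondecreasing in $|s-\bar s|$. Together with (5.2), this gives

$$\psi(s^K)\le\psi(s^{l+1})+\eta\le\epsilon+4\eta+\nu_lL^2.$$

The final bound also holds if $l=K$. Letting $K\to\infty$ proves (ii).

(iii) The points covered by (i) are dense in $Q_\epsilon$. Indeed, starting from a point of $Q_\epsilon$, we can make the inequalities strict in the order $j=n,\dots,1$. To do so, move $x_j$ slightly toward a minimizer of $\phi_j(x_1,\dots,x_{j-1},\cdot)$. This does not affect the inequalities with smaller indices, and a small enough change preserves those that are already strict.

Applying (i) to a finite net of such points shows that $\sup_{x\in Q_\epsilon}d_{\Omega_\epsilon^W}(x)\to0$. The opposite estimate follows from (ii), because the compact sets $Q_{\epsilon+4\eta}$ decrease to $Q_\epsilon$. The assertion on values follows by continuity. ∎

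COROLLARY 5.3. *Let $U$ be the union of the limit sets $\Omega_\epsilon$ over all inner products on $\mathbb R^n$. Then*

$$\{x:f(x)<f_*+n\epsilon\}\subset U\subset S_{(2n-1)\epsilon}.$$

*If $f$ is a positive definite quadratic, then the closure of $U$ equals $S_{n\epsilon}$.*

*Proof.* Let $f(p)=f_*+n\alpha$ with $0\le\alpha<\epsilon$. By coercivity, $d\mapsto\min_sf(p+sd)$ is continuous on the unit sphere. It equals $f_*$ for a line through a minimizer, and $f(p)$ for a line orthogonal to a subgradient at $p$. Since the sphere is connected, it equals $f_*+(n-1)\alpha$ for some $d$.

Take this $d$ as the last basis vector, and repeat the argument for $\phi_{n-1}$ on the quotient space. We obtain a basis in which $\phi_j(p)-\phi_{j-1}(p)=\alpha$ for all $j$. Then $p\in U$ by Theorem 5.2(i). The second inclusion is Proposition 5.1.

For any inner product, a positive definite quadratic is a sum of univariate quadratics in some orthonormal basis. The error $E$ is then a sum of nonnegative univariate errors, so each coordinate of an $\epsilon$-run is itself an $\epsilon$-run. Applying Proposition 5.1 with $n=1$ to each coordinate gives $U\subset S_{n\epsilon}$. ∎

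*Remark* 5.4.

(i) By Lemma 2.2(i), the cluster points constructed above occur for every prescribed stepsize sequence satisfying (2.2). In contrast, the weighted averages approach $S_\epsilon$ for every inner product [Kiw04, Thm. 4.1(iii)].

(ii) Freezing slow variables while fast ones move is a standard device; see, e.g., [Bor97]. Stages of geometrically decreasing duration also appear in the particular instances of [BCCP26, sect. 5].

### 5.3. Separated scales are not the worst case.

Theorems 4.3 and 5.2 and the quadratic case suggest that $\Omega_\epsilon\subset S_{n\epsilon}$ might always hold. This already fails in the plane.

*Example* 5.5. The points $y^0,\dots,y^4$ below are the consecutive vertices of a convex pentagon $S$. Let $f$ be the largest convex function on $S$ with the listed values at the vertices. It is polyhedral, and $f_*=0$.

| | $y^0=(0,0)$ | $y^1=(200,0)$ | $y^2=(180,50)$ | $y^3=(140,100)$ | $y^4=(137,98)$ |
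|---|---|---|---|---|---|
| $f$ | $0$ | $200$ | $230$ | $215$ | $405$ |
| $\ell_2=x_1-\frac52x_2$ | $0$ | $200$ | $55$ | $-110$ | $-108$ |
| $\ell_3=x_1-\frac54x_2$ | $0$ | $200$ | $117.5$ | $15$ | $14.5$ |
| $\ell_4=\frac94x_1+\frac32x_2-250$ | $-250$ | $200$ | $230$ | $215$ | $205.25$ |

Take $\epsilon=201$, so that $y^1\in R_\epsilon$. For $i=2,3,4$, the table shows that $\ell_i\le f$ on $S$. Hence $E(x,\nabla\ell_i)\le f(x)-\ell_i(x)$, and this is at most $200$ at both $y^{i-1}$ and $y^i$. Moreover, $\nabla\ell_i$ is a positive multiple of $y^{i-1}-y^i$. Thus $y^1\rightsquigarrow y^2\rightsquigarrow y^3\rightsquigarrow y^4$. By Lemma 2.2, $y^4\in\Omega_\epsilon$, although $f(y^4)=405>2\epsilon$.

*Remark* 5.6. Let $c_n$ be the least constant such that $\Omega_\epsilon\subset S_{c_n\epsilon}$ for all $\epsilon>0$ and all coercive problems in $\mathbb R^n$ with $f$ continuous on $S$. Our results give $n\le c_n\le2n-1$ and $c_2>2$. We have not determined $c_n$ for $n\ge2$, nor the best factor in (1.5) for a fixed $n\ge2$.

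## REFERENCES

[BCCP26] G. Beretta, T. Cesari, R. Colomboni, and A. Paudice, *A minimax analysis of the last iterate of the subgradient method in finite dimension*, preprint, arXiv:2607.15980, 2026.

[BLMP24] J. Bolte, T. Le, É. Moulines, and E. Pauwels, *Inexact subgradient methods for semialgebraic functions*, preprint, arXiv:2404.19517, 2024.

[Bor97] V. S. Borkar, *Stochastic approximation with two time scales*, Systems Control Lett., 29 (1997), pp. 291–294.

[DTB26] N. Dwork, C. Tsao, J. Balbas, C. Coleman, and J. M. Pauly, *Bounds on the distance of subgradient trajectories to the optimal set*, preprint, arXiv:2611.31773, 2026.

[Gül91] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., 29 (1991), pp. 403–419.

[HLPR19] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, *Tight analyses for non-smooth stochastic gradient descent*, in Proceedings of the 32nd Conference on Learning Theory, 2019.

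[Kiw04] K. C. Kiwiel, *Convergence of approximate and incremental subgradient methods for convex optimization*, SIAM J. Optim., 14 (2004), pp. 807–840.

[NeB01] A. Nedić and D. P. Bertsekas, *Incremental subgradient methods for nondifferentiable optimization*, SIAM J. Optim., 12 (2001), pp. 109–138.

[NeB10] A. Nedić and D. P. Bertsekas, *The effect of deterministic noise in subgradient methods*, Math. Program., 125 (2010), pp. 75–99.

[Roc70] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[ShZ13] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes*, in Proceedings of the 30th International Conference on Machine Learning, 2013.

[SoZ98] M. V. Solodov and S. K. Zavriev, *Error stability properties of generalized gradient-type algorithms*, J. Optim. Theory Appl., 98 (1998), pp. 663–680.

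[ZaG25] M. Zamani and F. Glineur, *Exact convergence rate of the last iterate in subgradient methods*, SIAM J. Optim., 35 (2025); arXiv:2307.11134.
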